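\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,xspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dtv}{\operatorname{d}_{\rm TV}}
\newcommand{\Raptor}{\textsc{Raptor}\xspace}

\title{Test without Repetition:\\ A Simple Proof of Optimal Locally Private Distribution Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
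\maketitle

\begin{abstract}
We revisit the theorem of Acharya, Canonne, Freitag, and Tyagi on distribution testing under $\eps$-local differential privacy with public coins. It states that, at distance $\gamma$, testing uniformity over $[k]$ takes $\Theta(k/(\gamma^2\eps^2))$ samples, and testing independence over $[k]\times[k]$ takes $\Theta(k^2/(\gamma^2\eps^2))$.

The standard proof of the upper bounds hashes the data to a random subset, bounds a fourth moment, applies the Paley--Zygmund inequality, and repeats the test to amplify its success probability. We replace the subset by random weights with a smooth density. One integration by parts then shows that a single draw of the weights suffices, and the same lemma serves both problems. The resulting mechanisms are symmetric and use one bit per user for identity and two for independence. We complete the proof with short lower bounds, based on a known relative entropy argument.
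\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), users randomize their data before a curator sees it, and any statistical test must work from these noisy reports. Acharya, Canonne, Freitag, and Tyagi~\cite{ACFT} determined how many users are needed for \emph{identity testing} and \emph{independence testing} when all parties share a random seed. In their mechanism, \Raptor, the seed selects half of the domain, and each user privately reports whether their sample lies in that half.

The mechanism is simpler than its analysis. One must show that a random subset has some chance of detecting a discrepancy, do so again for pairs of subsets, and then combine many independent trials. This raises the following question.
\begin{quote}\itshape
Can the curator ask every user the same random question, once, and decide by averaging the answers?
\end{quote}
We show that it can, and that the proof then needs no moment beyond the second.

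\subsection{Algorithms and results}

We prove the main theorem of~\cite{ACFT}, which consists of Results~3 and~4 of that paper. We do not treat its separate results on \textsc{Rappor} and Hadamard Response. Throughout, $k\ge2$ and $\eps\in(0,1]$.

For identity testing, the public coins give each symbol $x$ a weight $f_x\in[-1,1]$. A user holding $x$ sends a random sign whose mean is proportional to $f_x$. The curator compares the average report with its expectation under the reference distribution.

\begin{result}[Uniformity and identity testing]\label{res:id}
A symmetric, public-coin $\eps$-LDP mechanism with one-bit messages tests identity to any given distribution on $[k]$ with $O(k/(\gamma^2\eps^2))$ samples. For $\gamma<1/2$, every public-coin $\eps$-LDP uniformity test needs $\Omega(k/(\gamma^2\eps^2))$ samples.
\end{result}

For independence testing, each coordinate gets its own weights, and the curator estimates the covariance of the two weights attached to a sample.

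\begin{result}[Independence testing]\label{res:ind}
A symmetric, public-coin $\eps$-LDP mechanism with two-bit messages tests independence on $[k]\times[k]$ with $O(k^2/(\gamma^2\eps^2))$ samples. For $\gamma<1/6$, every public-coin $\eps$-LDP independence test needs $\Omega(k^2/(\gamma^2\eps^2))$ samples.
\end{result}

Appendix~\ref{app:raptor} deduces from our lemma that \Raptor itself also attains both rates. The two results above do not depend on that appendix.

\subsection{Proof techniques}

Let $\delta$ be the difference between the true and the reference distribution. If $\delta$ is supported on two symbols, a random subset fails to separate them about half of the time. A sharper analysis of subsets therefore cannot make the failure probability small. Continuous weights do not have this defect.

We draw the weights independently from the density $\rho(s)=\cos^2(\pi s/2)$ on $[-1,1]$. The function $\psi=-\rho'/\rho$ has mean $0$ and variance $\pi^2$ under $\rho$. Scale $\delta$ to be a unit vector, put $V=\sum_x\delta_xf_x$, and let $\Phi$ clip its argument to $[-t,t]$. Integration by parts and the Cauchy--Schwarz inequality give
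\[
\Pr[\,|V|<t\,]=\EE\,\Phi'(V)=\EE\Big[\Phi(V)\sum_x\delta_x\psi(f_x)\Big]\le\pi t .
\]
Together with Chebyshev's inequality for an average of signs, this is the whole analysis of the identity test. The same computation works for vector coefficients, and applying it once for each coordinate handles independence. Table~\ref{tab} compares the two routes.

\begin{table}[ht]\centering
\begin{tabular}{|l|c|c|}\hline
& \textbf{This work} & \textbf{Previous}~\cite{ACFT}\\\hline
Anticoncentration & integration by parts & fourth moment, Paley--Zygmund\\\hline
Two coordinates & the same lemma, twice & fourth moment of a bilinear form\\\hline
One draw fails with probability & any chosen constant & a fixed constant\\\hline
Amplification & none & many subsets, then a vote\\\hline
\end{tabular}
\caption{Ingredients of the upper bounds.}\label{tab}
\end{table}

For the lower bounds, we fix one alternative and relabel its symbols at random. A variance computation bounds the average relative entropy contributed by one user, and these contributions add up.

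\paragraph{On the range of parameters.}
The upper bounds hold for all $\gamma\in(0,1]$. The thresholds $1/2$ and $1/6$ in the lower bounds are those of the constructions in~\cite{ACFT}. Both can be replaced by any constant below $1$ once $k$ is large enough (Theorem~\ref{thm:lb-unif} and Remark~\ref{rk:large}). Some such restriction is necessary (Remark~\ref{rk:tight}).

\subsection{Related prior work}

The random subset approach of~\cite{ACFT} was developed in its journal version~\cite{ACFST} and in work on domain compression~\cite{ACHST}; see also the monograph~\cite{Can}. The simplest earlier argument we know chooses the subset by independent coin flips. This makes the fourth moment much easier to compute, but it keeps that computation, the Paley--Zygmund step, and the amplification. Canonne, Gentle, and Singhal~\cite[Section~3]{CGS} likewise compress and then amplify in the user-level setting. Berrett and Butucea~\cite{BB} reach the optimal identity rate with real-valued weights, but they learn the weights from a first round of reports, so their protocol is interactive. Our way of privatizing a bounded number is standard: we round it at random and apply randomized response~\cite{War,DJW}.

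Small-ball bounds like Lemma~\ref{lem:key} are known. For uniform weights, the scalar case follows from Ball's cube slicing theorem~\cite{Ball}. Rudelson and Vershynin~\cite{RV} treat linear images of arbitrary independent variables with bounded densities. We use neither result. In the scalar case, our computation merges the score argument behind Stam's inequality~\cite{Stam} with the bound on a density by its Fisher information (see~\cite[Proposition~2.2]{BCG}). The density $\rho$ is the classical minimizer of Fisher information on an interval. Guo, Fang, and Lu~\cite{GFL} recently used its product, and the same sum of scores, for vector balancing. Our contribution is to use such weights in the mechanism, so that one short vector-valued lemma yields both optimal tests.

The lower bound in~\cite{ACFT} controls the $\chi^2$ divergence of Paninski's mixture~\cite{Pan} through an exponential moment of a bilinear form. Later proofs also cover sequentially interactive protocols~\cite{AJM,BB,ACLST}. Our Lemma~\ref{lem:lb} is in substance the relative entropy bound of~\cite[Theorem~5]{BB}, in the tradition of~\cite{DJW}, and we claim no novelty for it. Our hard instances are variants of Paninski's, chosen to cover odd $k$ and large $\gamma$ as well.

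\section{Notation and Preliminaries}

Distributions on $[k]=\{1,\dots,k\}$ are viewed as vectors, and those on $[k]\times[k]$ as matrices. The uniform distribution on either domain is $u$. For a vector or matrix, $\norm{\cdot}$ is the square root of the sum of the squared entries. We call $p$ and $q$ \emph{$\gamma$-far} if $\dtv(p,q)=\frac12\norm{p-q}_1>\gamma$. On a domain of size $N$, this implies $\norm{p-q}>2\gamma/\sqrt N$ by Cauchy--Schwarz.

An \emph{identity test} for $q$ must accept $p=q$ and reject every $p$ that is $\gamma$-far from $q$, each with probability at least $2/3$. \emph{Uniformity testing} is the case $q=u$. An \emph{independence test} must, with the same probability, accept every product distribution and reject every $p$ that is $\gamma$-far from all product distributions.

\subsection{Local differential privacy}

A channel $W$ into a countable set is \emph{$\eps$-LDP} if $W(z\mid x)\le e^\eps W(z\mid x')$ for all $z,x,x'$. We write $Wp$ for its output distribution when the input has law $p$. In a \emph{public-coin} mechanism, $n$ users hold independent samples from $p$ and share a seed $U$ that is independent of the samples. User $j$ reports through an $\eps$-LDP channel $W_j^U$, and the curator sees $U$ and all reports. The mechanism is \emph{symmetric} if $W_j^U$ does not depend on $j$.

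\subsection{Reporting a bounded value}

Set $\alpha=\eps/5$. For $d\in\{1,2\}$ and $v\in[-1,1]^d$, define the random vector $R(v)\in\{-1,1\}^d$ as follows. With probability $\alpha$, its entries are independent signs with means $v_1,\dots,v_d$. Otherwise they are independent fair signs.

Each output has probability between $(1-\alpha)2^{-d}$ and $(1-\alpha)2^{-d}+\alpha$. The ratio of these bounds is at most $1+4\alpha/(1-\alpha)\le1+\eps\le e^\eps$, so $R$ is $\eps$-LDP. The $i$th sign has mean $\alpha v_i$, and for $d=2$ the product of the two signs has mean $\alpha v_1v_2$.

If $B_1,\dots,B_n$ are independent signs with mean $\alpha\mu$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\bigg[\,\Big|\frac1{\alpha n}\sum_{j}B_j-\mu\Big|\ge\tau\bigg]\le\frac1{n\alpha^2\tau^2}.
\end{equation}

\section{Optimal Locally Private Identity Testing}

By \emph{random weights} we mean a vector $f\in[-1,1]^k$ whose entries are independent with density $\rho(s)=\cos^2(\pi s/2)$. Both of our tests rest on the following lemma.

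\begin{lemma}[Random weights rarely cancel]\label{lem:key}
For every matrix $A$ with $k$ columns and every $t>0$,
\[
\Pr\big[\,\norm{Af}<t\norm{A}\,\big]\le\pi t .
\]
\end{lemma}

\begin{proof}
Let $\psi(s)=-\rho'(s)/\rho(s)=\pi\tan(\pi s/2)$. The variables $\psi(f_x)$ are independent, with mean $0$ and variance $\pi^2\int_{-1}^1\sin^2(\pi s/2)\,ds=\pi^2$. Since $\rho(\pm1)=0$, integration by parts gives $\EE\,h'(f_x)=\EE[\psi(f_x)h(f_x)]$ for every Lipschitz $h$.

We may assume $\norm A=1$. Let $a_1,\dots,a_k$ be the columns of $A$, and let $\Phi$ be the nearest-point projection onto the ball of radius $t$ about the origin. Like every projection onto a closed convex set, $\Phi$ is Lipschitz and satisfies $\ip{v-v'}{\Phi(v)-\Phi(v')}\ge0$. Hence $\ip{a_x}{\Phi(Af)}$, as a function of $f_x$ alone, is Lipschitz and nondecreasing. Its derivative is $\norm{a_x}^2$ wherever $\norm{Af}<t$. Integrating by parts in $f_x$, we get
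\[
\norm{a_x}^2\,\Pr[\,\norm{Af}<t\,]\le\EE\big[\psi(f_x)\ip{a_x}{\Phi(Af)}\big].
\]
Summing over $x$ and using $\norm{\Phi(Af)}\le t$ gives
\[
\Pr[\,\norm{Af}<t\,]\le\EE\Big\langle\sum_x\psi(f_x)a_x,\ \Phi(Af)\Big\rangle
\le t\,\Big(\EE\Big\lVert\sum_x\psi(f_x)a_x\Big\rVert^2\Big)^{1/2}=\pi t.\qedhere
\]
\end{proof}

\begin{algorithm}[H]
\caption{Identity testing using random weights}\label{alg:id}
\begin{algorithmic}[1]
\State Draw random weights $f$ from the public coins.
\State User $j$, holding $X_j$, sends the sign $B_j=R(f_{X_j})$.
\State Compute $\hat\mu=\frac1{\alpha n}\sum_jB_j$.
\State Accept if and only if $|\hat\mu-\ip fq|<\tau$, where $\tau=\gamma/(20\sqrt k)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub-id}
Algorithm~\ref{alg:id} is an $\eps$-LDP identity test for $q$ whenever
\[
n\ge\frac{6}{\alpha^2\tau^2}=O\Big(\frac{k}{\gamma^2\eps^2}\Big).
\]
\end{theorem}

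\begin{proof}
Privacy follows from that of $R$. Given $f$, the reports are independent with mean $\alpha\ip fp$. By~\eqref{eq:cheb}, $|\hat\mu-\ip fp|<\tau$ except with probability $1/6$. This settles the case $p=q$.

If $p$ is $\gamma$-far from $q$, apply Lemma~\ref{lem:key} to the single row $(p-q)^\top$. Except with probability $\pi/20<1/6$,
\[
|\ip fp-\ip fq|\ge\norm{p-q}/20>2\tau .
\]
Outside these two exceptional events, the test rejects.
\end{proof}

\section{Proof of Optimality: Lower Bound for Uniformity Testing}

We first show that a family of alternatives is hard to detect if every fixed bounded function has almost the same mean under a typical alternative as under the null.

\begin{lemma}[cf.~\cite{BB}]\label{lem:lb}
Let $p$ be drawn at random from a finite family of distributions on a finite set $\mathcal X$. Suppose that $\EE\ip{p-u}{w}^2\le\sigma^2$ for every $w\colon\mathcal X\to[0,1]$. If a public-coin $\eps$-LDP test accepts $u$ and rejects each member of the family, each with probability at least $2/3$, then $n\ge1/(18\eps^2\sigma^2)$.
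\end{lemma}

\begin{proof}
Fix an $\eps$-LDP channel $W$, discard the outputs that never occur, and put $m(z)=\min_xW(z\mid x)$. Then $\sum_zm(z)\le1$. Since $e^\eps\le1+2\eps$, we can write $W(z\mid x)=m(z)(1+2\eps w_z(x))$ with $w_z(x)\in[0,1]$. Relative entropy is at most $\chi^2$ divergence, so
\[
D(Wu\,\|\,Wp)\le\sum_z\frac{(Wp(z)-Wu(z))^2}{Wp(z)}\le4\eps^2\sum_zm(z)\ip{p-u}{w_z}^2 .
\]
The average of the right side over $p$ is at most $4\eps^2\sigma^2$.

For each $p$ in the family, the curator's views under $u$ and under $p$ are at total variation distance at least $1/3$. The reports are independent given $U$, so Pinsker's inequality $2\dtv^2\le D$ and the chain rule give
\[
\frac29\le\sum_{j=1}^n\EE_U\,D(W_j^Uu\,\|\,W_j^Up).
\]
Averaging over $p$ yields $2/9\le4n\eps^2\sigma^2$.
\end{proof}

We check the hypothesis with the usual variance formula for sampling without replacement.

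\begin{fact}\label{fact:perm}
Let $v\in\RR^k$ have sum zero, and let $\theta$ be a uniformly random rearrangement of its entries. Then $\EE\norm{A\theta}^2\le\norm A^2\norm v^2/(k-1)$ for every matrix $A$ with $k$ columns.
\end{fact}

\begin{proof}
We have $\EE\theta_x^2=\norm v^2/k$. Since $\sum_y\theta_x\theta_y=0$, symmetry gives $\EE\theta_x\theta_y=-\norm v^2/(k(k-1))$ for $x\ne y$. Thus each row $a$ of $A$ satisfies $\EE\ip a\theta^2=\frac{\norm v^2}{k-1}\big(\norm a^2-\frac1k(\sum_xa_x)^2\big)$. Sum over the rows.
\end{proof}

\begin{theorem}\label{thm:lb-unif}
For $0<\gamma<1-1/k$, every public-coin $\eps$-LDP uniformity test has
\[
n\ge\frac{(1-\gamma)k}{180\,\gamma^2\eps^2}.
\]
\end{theorem}

\begin{proof}
Let $s=\lceil(1-\gamma)k/2\rceil$. Then $k-s\ge k/3$, and $s<(1-\gamma)k$ because $(1-\gamma)k>1$. Choose $\eta$ with $\gamma<\eta\le1-s/k$. Starting from $u$, take total mass $\eta$ evenly from $k-s$ symbols and spread it evenly over the other $s$. Then relabel the symbols at random. The resulting $p$ is always $\gamma$-far from $u$, and
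\[
\norm{p-u}^2=\eta^2\Big(\frac1s+\frac1{k-s}\Big)\le\frac{5\eta^2}{(1-\gamma)k}.
\]
Every $w\in[0,1]^k$ has $\norm w^2\le k\le2(k-1)$. By Fact~\ref{fact:perm}, Lemma~\ref{lem:lb} therefore applies with $\sigma^2=10\eta^2/((1-\gamma)k)$. Now let $\eta$ decrease to $\gamma$.
\end{proof}

Theorems~\ref{thm:ub-id} and~\ref{thm:lb-unif} prove Result~\ref{res:id}.

\begin{remark}\label{rk:tight}
The factor $1-\gamma$ cannot be removed. If $p$ is $\gamma$-far from $u$, then $p(x)>1/k$ for fewer than $(1-\gamma)k$ symbols. Cauchy--Schwarz on these symbols gives $\norm{p-u}>\gamma/\sqrt{(1-\gamma)k}$. Hence Algorithm~\ref{alg:id} with $\tau=\gamma/(40\sqrt{(1-\gamma)k})$ matches Theorem~\ref{thm:lb-unif} up to a constant on its whole range.
\end{remark}

\section{Independence Testing}

\subsection{An optimal test using random weights}

Let $(X,Y)\sim p$ have marginals $p_1,p_2$, and put $\Delta=p-p_1p_2^\top$. For fixed weights $f$ and $g$, the covariance of $f_X$ and $g_Y$ is $f^\top\Delta g$. The test estimates this number.

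\begin{algorithm}[H]
\caption{Independence testing using random weights}\label{alg:ind}
\begin{algorithmic}[1]
\State Draw independent random weights $f$ and $g$ from the public coins.
\State User $j$, holding $(X_j,Y_j)$, sends the two signs $(B_j,C_j)=R(f_{X_j},g_{Y_j})$.
\State Compute $\hat\mu_1=\frac1{\alpha n}\sum_jB_j$, \ $\hat\mu_2=\frac1{\alpha n}\sum_jC_j$, \ and $\hat\mu_{12}=\frac1{\alpha n}\sum_jB_jC_j$.
\State Accept if and only if $|\hat\mu_{12}-\hat\mu_1\hat\mu_2|<4\tau$, where $\tau=\gamma/(6400k)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub-ind}
Algorithm~\ref{alg:ind} is an $\eps$-LDP independence test whenever
\[
n\ge\frac{18}{\alpha^2\tau^2}=O\Big(\frac{k^2}{\gamma^2\eps^2}\Big).
\]
\end{theorem}

\begin{proof}
Privacy again follows from that of $R$. Condition on $f$ and $g$. By~\eqref{eq:cheb}, except with probability $3/18=1/6$, the three estimates differ by less than $\tau$ from the means of $f_X$, $g_Y$, and $f_Xg_Y$, respectively. These means lie in $[-1,1]$, so in that case
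\[
|\hat\mu_{12}-\hat\mu_1\hat\mu_2-f^\top\Delta g|<3\tau+\tau^2\le4\tau .
\]
This settles the case of a product distribution, where $\Delta=0$.

If $p$ is $\gamma$-far from all product distributions, then $\norm\Delta>2\gamma/k$. Apply Lemma~\ref{lem:key} to the matrix $\Delta$ with weights $g$ and then, given $g$, to the row $(\Delta g)^\top$ with weights $f$. Except with probability $2\pi/40<1/6$,
\[
|f^\top\Delta g|\ge\norm{\Delta g}/40\ge\norm\Delta/1600>8\tau .
\]
Outside these two exceptional events, the test rejects.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lb-ind}
For $0<\gamma<1/6$, every public-coin $\eps$-LDP independence test has
\[
n\ge\frac{k^2}{2592\,\gamma^2\eps^2}.
\]
\end{theorem}

\begin{proof}
Let $v\in\RR^k$ have $\lfloor k/2\rfloor$ entries equal to $1$, as many equal to $-1$, and one zero if $k$ is odd. Then $2k/3\le\norm v^2\le k$. For independent random rearrangements $\theta,\theta'$ of $v$, define the distribution
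\[
p(x,y)=\frac{1+6\gamma\,\theta_x\theta'_y}{k^2}.
\]
Under $p$, both $\theta_X$ and $\theta'_Y$ have mean $0$, while their product has mean $6\gamma\norm v^4/k^2\ge8\gamma/3$. Passing to a product distribution within distance $\gamma$ would change each of these three means by at most $2\gamma$. This would force $8\gamma/3-2\gamma\le(2\gamma)^2$, which is false for $0<\gamma<1/6$. So the test must reject every such $p$, and it must accept the product distribution $u$.

For $w\in[0,1]^{k\times k}$, two applications of Fact~\ref{fact:perm} give
\begin{equation}\label{eq:bilinear}
\EE(\theta^\top w\,\theta')^2\le\frac{\norm v^4\norm w^2}{(k-1)^2}\le4\norm v^4 .
\end{equation}
Thus Lemma~\ref{lem:lb} applies with $\sigma=12\gamma/k$.
\end{proof}

Theorems~\ref{thm:ub-ind} and~\ref{thm:lb-ind} prove Result~\ref{res:ind}.

\begin{remark}\label{rk:large}
For $1/6\le\gamma\le\gamma_0<1$, fix an integer $b>2/(1-\gamma_0)^2$ and suppose $k\ge b$. Split $[k]$ into $b$ nonempty blocks of size at most $2k/b$. Let $p$ be the law of a uniform $X$ together with a uniform $Y$ from the block of $X$. For any product $q=q_1q_2^\top$, summing over blocks $I$,
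\[
1-\dtv(p,q)\le\sum_I\min\{2/b,\ q_1(I)q_2(I)\}\le\sqrt{2/b}\,\sum_I\sqrt{q_1(I)q_2(I)}<1-\gamma_0 .
\]
Moreover $p-u=\sum_Iv_Iv_I^\top/(k|I|)$, where $v_I=\one_I-\frac{|I|}k\one$ has sum zero and $\norm{v_I}^2\le|I|$. Relabel the rows and the columns independently at random. The bound~\eqref{eq:bilinear} holds for every zero-sum $v$, so the triangle inequality in $L^2$ lets us take $\sigma=2b/k$ in Lemma~\ref{lem:lb}. This gives $n=\Omega(k^2/(\gamma^2\eps^2))$, with a constant depending only on $\gamma_0$.
\end{remark}

\appendix
\section{Recovering the Guarantees for \texorpdfstring{\Raptor}{RAPTOR}}\label{app:raptor}

As in~\cite{ACFT}, let $k$ be even and let $S$ be a uniformly random subset of $[k]$ of size $k/2$. Put $\theta=2\cdot\one_S-\one$. Convexity transfers Lemma~\ref{lem:key} to $\theta$, with a smaller success probability.

\begin{corollary}\label{cor:subset}
If $A\one=0$, then $\norm{A\theta}\ge\norm A/(8\pi)$ with probability at least $c=1/(128\pi^2)$.
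\end{corollary}

\begin{proof}
Assume $\norm A=1$, and let $K=\{h\in[-1,1]^k:\sum_xh_x=0\}$. A vertex of $K$ has at most one coordinate different from $\pm1$, and by parity it has none. Let $F(h)$ be the average of $\norm{Ah'}$ over all rearrangements $h'$ of $h$. This function is convex and equals $\EE\norm{A\theta}$ at every vertex, so it is at most $\EE\norm{A\theta}$ on $K$.

Take random weights $f$, with average entry $\bar f$. The vector $h=(f-\bar f\one)/2$ lies in $K$, has exchangeable entries, and satisfies $Ah=Af/2$. By Lemma~\ref{lem:key},
\[
\EE\norm{A\theta}\ge\EE F(h)=\tfrac12\,\EE\norm{Af}\ge\tfrac12\int_0^{1/\pi}(1-\pi t)\,dt=\frac1{4\pi}.
\]
Fact~\ref{fact:perm} gives $\EE\norm{A\theta}^2\le2$. If $P$ is the probability in the statement, Cauchy--Schwarz now yields $\frac1{4\pi}\le\frac1{8\pi}+\sqrt{2P}$, so $P\ge c$.
\end{proof}

Let $(S',\theta')$ be an independent copy of $(S,\theta)$. The identity and independence tests based on \Raptor estimate, respectively,
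\[
p(S)-q(S)=\tfrac12\ip{p-q}{\theta}
\qquad\text{and}\qquad
p(S\times S')-p_1(S)p_2(S')=\tfrac14\,\theta^\top\Delta\theta' .
\]
Both vanish under the null. Under the alternative, Corollary~\ref{cor:subset} shows that the first exceeds $\gamma/(8\pi\sqrt k)$ in absolute value with probability at least $c$. The rows and columns of $\Delta$ sum to zero, so the corollary applies to $\Delta$ and then to $(\Delta\theta')^\top$. Hence the second exceeds $\gamma/(128\pi^2k)$ in absolute value with probability at least $c^2$.

Among $T=\lceil2/c^2\rceil$ independent draws of the subsets, at least one achieves this gap except with probability $e^{-2}<1/6$. Each user reports the at most $3T$ relevant indicators by binary randomized response with parameter $\eps/(3T)$. The mean of a reported bit is a known affine function of the corresponding probability, with slope $\Omega(\eps)$. By Chebyshev's inequality and a union bound, $O(k/(\gamma^2\eps^2))$ users for identity, or $O(k^2/(\gamma^2\eps^2))$ for independence, suffice to estimate all $T$ quantities to within half the gap with probability $5/6$. The test that rejects when some estimate exceeds half the gap in absolute value is then correct with probability at least $2/3$.

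\end{document}
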